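# A Short Proof of the MISE Expansion of an Asymmetric Kernel Density Estimator for Length-Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kakizawa (2023) obtained the leading terms of the mean integrated squared error of an asymmetric kernel density estimator for length-biased data. A short, self-contained proof of that theorem is given, under weaker assumptions. The random denominator is removed by conditioning on two observations, and the integrated squared bias and variance are found by dominated convergence. The density $f$ is assumed to vanish at the origin, to have a finite mean, and to be twice continuously differentiable, with $f,f'$ bounded and $f',xf''$ square integrable. The kernel is a rescaled bounded family satisfying conditions on its first, second and fourth moments and its squared integral. The Hölder conditions, higher moments of $f$, kernel tail-integral condition and rate restriction on the smoothing parameter in the original theorem are not needed.

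**Keywords:** length-biased sampling; asymmetric kernel; mean integrated squared error; maximal function

## 1. Introduction

Under length-biased (LB) sampling, an item is observed with probability proportional to its size. Cox (1969) corrected for this by weighting each observation by its reciprocal, and Jones (1991) smoothed the weighted sample with a symmetric kernel. Borrajo et al. (2017) analysed Jones's estimator in detail. For nonnegative data, a symmetric kernel causes bias near the origin, which asymmetric kernels such as Chen's (2000) gamma kernel are designed to avoid. Kakizawa (2023) combined Cox's weights with a general class of asymmetric kernels. His Theorem 4 gives the leading terms of the mean integrated squared error (MISE) of the resulting estimator, and hence the rate $n^{-4/5}$.

Two features make that theorem laborious: the estimator is a ratio, and its error is integrated over an unbounded set. The original proof, the only one we know, treats the ratio by Bernstein's inequality together with fourth and mixed moments of the numerator. It then derives pointwise expansions with explicit remainders and integrates them over three regions, following Igarashi and Kakizawa (2020) and Kakizawa (2021). The outer region requires a tail condition on the kernel and a moment of the density of order greater than eight. (For the gamma kernel under direct sampling, Ouimet (2026) obtained minimax rates for compactly supported densities, where the tail of the density plays no role.)

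This paper gives a shorter proof, based on two observations.

- The square of the numerator is a sum of nonnegative terms, each involving at most two observations. Fixing two observations hardly moves the denominator, so the denominator can be removed without any estimate on the kernel.
- The rescaled bias and variance have envelopes that do not depend on the smoothing parameter. Their pointwise limits can therefore be integrated, and no remainder rates are needed.

Some of the tools are borrowed. Bounding a weighted Taylor remainder by the maximal function of Hardy and Littlewood (1930) is a known device in the theory of Bernstein-type operators; see Ditzian and Totik (1987; Chapter 9). The expansion of the reciprocal of the denominator, and the use of its fourth moment, are taken from Kakizawa (2023; (A6) and (A27)). Leaving out observations is a standard technique, and other moment bounds for ratios are found in Doukhan and Lang (2009). Everything we use beyond elementary integration and probability is proved below, including the maximal inequality.

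Section 2 defines the estimator, Section 3 lists the assumptions, and Section 4 states the result. Section 5 comments on its scope. The proofs are in the appendices.

We write $\|h\|_\infty$ and $\|h\|_2$ for the supremum and $L^2$ norms, and $\chi_S$ for the indicator of a set $S$. Integrals without limits are over $(0,\infty)$. For an estimator $\hat f$, $MISE[\hat f]=\int E[\{\hat f(x)-f(x)\}^2]\,dx$. Numbered items of Kakizawa (2023) refer to the preprint listed in the references.

## 2. Preliminaries

### 2.1. LB Density

Let $f$ be a density on $[0,\infty)$ with finite mean $\mu$. The observations $Y_1,\dots,Y_n$ are iid copies of a random variable $Y$ with density $xf(x)/\mu$. In particular, $E[\mu/Y]=1$. We write $f_{-1}(x)=f(x)/x$.

### 2.2. Asymmetric Kernel and Density Estimator

Let $p(u;y)$, $u,y\ge0$, be a measurable function such that each $p(\cdot;y)$ is a density on $[0,\infty)$. As in Igarashi and Kakizawa (2020), the kernel with smoothing parameter $\beta>0$ is
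$$k(s;\beta,x)=\frac1\beta\,p\Big(\frac s\beta;\frac x\beta\Big),\qquad s,x\ge0 .$$
Put $m_j(y)=\int(u-y)^jp(u;y)\,du$ and $q(y)=\int p^2(u;y)\,du$, so that
$$\int(s-x)^jk(s;\beta,x)\,ds=\beta^jm_j(x/\beta),\qquad \int k^2(s;\beta,x)\,ds=\beta^{-1}q(x/\beta).\tag{1}$$
Kakizawa's estimator is
$$\hat f_{\beta,\epsilon}(x)=\frac{n^{-1}\sum_{i=1}^nY_i^{-1}k(Y_i;\beta,x)}{n^{-1}\sum_{i=1}^n(Y_i+\epsilon)^{-1}+\epsilon},\qquad x\ge0,$$
where $\epsilon=C'n^{-1/2}$ for a constant $C'>0$.

## 3. Assumptions

The conditions on the density and on the kernel are as follows. The asterisks distinguish them from those of Kakizawa (2023).

**F\*.** $f$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $f(0)=0$. The functions $f$ and $f'$ are bounded, and $f'(x)$ and $xf''(x)$ are square integrable.

**A\*.**

1. $p$ is bounded, and $\int up(u;y)\,du$ is bounded on bounded sets of $y$.
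2. There are constants $\zeta_{1,1}\in\mathbb R$ and $\zeta_{2,1},\zeta>0$ such that, as $y\to\infty$,
$$m_1(y)\to\zeta_{1,1},\qquad y^{-1}m_2(y)\to\zeta_{2,1},\qquad m_4(y)=O(y^2),\qquad y^{1/2}q(y)\to\zeta .$$

Define
$$B_f(x)=\zeta_{1,1}f'(x)+\frac{\zeta_{2,1}}2xf''(x),\qquad I_B=\int B_f^2(x)\,dx,\qquad I_V=\zeta\int x^{-3/2}f(x)\,dx .$$
Under F\*,
$$0\le f_{-1}(x)\le\min\{\|f'\|_\infty,\ \|f\|_\infty/x\}.\tag{2}$$
Hence $I_B$, $I_V$ and $E[Y^{-2}]=\mu^{-1}\int f_{-1}(x)\,dx\le\mu^{-1}(\|f'\|_\infty+1)$ are finite. Also, $\|f\|_2^2\le\|f\|_\infty<\infty$.

## 4. Main Results

**Theorem 1.** *Suppose that Assumptions F\* and A\* hold and that $\epsilon=C'n^{-1/2}$. For every positive sequence $\beta=\beta_n\to0$,*
$$MISE[\hat f_{\beta,\epsilon}]=AMISE[\beta]+o(\beta^2+n^{-1}\beta^{-1/2}),$$
*where*
$$AMISE[\beta]=\beta^2I_B+n^{-1}\beta^{-1/2}\mu I_V .$$
*If $B_f\not\equiv0$, then*
$$AMISE[\beta]\ge\frac5{4^{4/5}}\,I_B^{1/5}(\mu I_V)^{4/5}n^{-4/5},$$
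*with equality if and only if $\beta=\{\mu I_V/(4I_B)\}^{2/5}n^{-2/5}$.*

**Corollary 1** (Kakizawa (2023; Theorem 4))**.** *The conclusions of Theorem 1 hold under the hypotheses of that theorem. These are his Assumptions A1, A2.1$(\nu=0,1)$, A3$(H=6/\eta+1+\delta_0)$, F and B$(0<\iota<1)$, together with $\int t^{2(3/\eta+1)+\delta_0}f(t)\,dt<\infty$ for some $\delta_0>0$, where $\eta\in(0,1]$ is the Hölder exponent of $f''$.*

Appendix A.1 recalls the relevant parts of those hypotheses and checks that they imply ours.

**Remark 1.** Theorem 1 does not use the tail condition A3, the weighted kernel bound A2.1$(\nu=1)$, the Hölder continuity of $f''$ or $f_{-1}$, or the high moment of $f$. For example, $f(x)=6x/(1+x)^4$ satisfies F\* and has mean $2$. Its second moment is infinite, so Corollary 1 does not cover it.

## 5. Discussion

The removal of the denominator (Lemma A3) uses nothing about the kernel except its nonnegativity. It therefore applies to any nonnegative kernel average divided by the same denominator, provided that $E[Y^{-2}]<\infty$.

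Dominated convergence gives no rate for the remainder in Theorem 1, and none is asserted in the original theorem. The other results of Kakizawa (2023), on pointwise remainders, strong consistency, asymptotic normality and a second estimator, are neither used nor reproved here.

## Appendix A

### Appendix A.1. Comparison of the Technical Conditions

**Proof of Corollary 1.** Kakizawa's F(i.1) says that $f$ is twice continuously differentiable on $[0,\infty)$ with $f,f',f''$ bounded. His F(ii.1) says that $f_{-1}$ is bounded, which forces $f(0)=0$. His F(iv) includes the square integrability of $f'$ and $xf''$. Thus F\* holds.

His A2.1$(\nu=0)$ is the bound $k\le L_{K,0}\beta^{-1}$, that is, $p\le L_{K,0}$. His A1.1 includes $\int up(u;y)\,du\le\tilde C(1+y)$. These give A\*.1.

His A1.2–3 are estimates of the integrals in (1), valid in particular for small $\beta$ and $x\ge\beta^{1/2}$. Fix one such $\beta$ and put $x=\beta y$. By (1), the estimates read, for all $y\ge\beta^{-1/2}$,
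$$|m_1(y)-\zeta_{1,1}|\le\tilde M_1y^{-1/2},\qquad |m_2(y)-\zeta_{2,1}y|\le\tilde M_2,$$
$$m_4(y)\le\tilde M_4(1+y)^2,\qquad |y^{1/2}q(y)-\zeta|\le\tilde M(1+y)^{-1/2}.$$
These give A\*.2. Finally, his B$(0<\iota<1)$ takes $\beta=n^{-\iota}\ell(n)$ with $\ell$ slowly varying, so $\beta\to0$. Theorem 1 therefore applies. $\square$

### Appendix A.2. Auxiliary Lemmas

Both lemmas are classical. The second is the Hardy–Littlewood inequality on the line.

**Lemma A1.** *Fix $x>0$. Suppose that $w_\beta\ge0$ and that, as $\beta\to0$, $\int w_\beta\to a<\infty$ and $\int_{|s-x|>\delta}w_\beta(s)\,ds\to0$ for every $\delta>0$. Then $\int\varphi w_\beta\to a\varphi(x)$ for every bounded measurable $\varphi$ that is continuous at $x$.*

**Proof.** We have
$$\int|\varphi-\varphi(x)|\,w_\beta\le\sup_{|s-x|\le\delta}|\varphi(s)-\varphi(x)|\int w_\beta+2\|\varphi\|_\infty\int_{|s-x|>\delta}w_\beta .$$
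Let $\beta\to0$ and then $\delta\to0$. $\square$

**Lemma A2.** *For $h\in L^2(\mathbb R)$, let $h^*(x)=\sup_{s\ne x}(s-x)^{-1}\int_x^s|h(t)|\,dt$. Then $\|h^*\|_2^2\le8\|h\|_2^2$.*

**Proof.** Let $\lambda>0$. Each point of the open set $\{h^*>\lambda\}$ lies in a bounded open interval $I$ with $\int_I|h|>\lambda|I|$, and hence $|I|\le(2/\lambda)\int_I(|h|-\lambda/2)_+$. A compact subset is covered by finitely many such intervals, and a minimal subcover contains no point more than twice. Therefore
$$|\{h^*>\lambda\}|\le\frac4\lambda\int_{\mathbb R}(|h|-\lambda/2)_+ .$$
Multiply by $2\lambda$ and integrate over $\lambda>0$. $\square$

## Appendix B

From now on, F\* and A\* are in force. The letter $M$ denotes a constant, possibly different at each occurrence, that depends only on $f$, $p$ and $C'$. By A\*.2, we can fix $y_0\ge1$ such that
$$|m_1(y)|\le M,\qquad m_2(y)\le My,\qquad m_4(y)\le My^2\qquad\text{for }y\ge y_0.\tag{A1}$$
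We assume that $\beta\le1/y_0$. Write $\hat f_{\beta,\epsilon}=\bar f_\beta/D$, where
$$\bar f_\beta(x)=\frac1n\sum_{i=1}^n\frac\mu{Y_i}k(Y_i;\beta,x),\qquad D=\mu\epsilon+\frac1n\sum_{i=1}^nW_i,\qquad W_i=\frac\mu{Y_i+\epsilon}.$$

### Appendix B.1. The Denominator

**Lemma A3.** *Let $\psi\ge0$ be measurable and let $N=n^{-1}\sum_{i=1}^n\psi(Y_i)$. Then*
$$E[(N/D-N)^2]\le Mn^{-1}E[N^2].$$

**Proof.** Put $\xi_l=W_l-E[W_l]$. Since $0\le W_l\le\mu/\epsilon$ and $E[\mu/Y]=1$,
$$|\xi_l|\le\frac\mu\epsilon,\qquad E[\xi_l^2]\le\mu^2E[Y^{-2}],\qquad 0\le1-E[W_l]=E\Big[\frac{\mu\epsilon}{Y(Y+\epsilon)}\Big]\le\mu\epsilon E[Y^{-2}].$$
Fix indices $i,j$, possibly equal, and let $T=n^{-1}\sum_{l\notin\{i,j\}}\xi_l$. Then $T$ is independent of $(Y_i,Y_j)$, and, because $\epsilon=C'n^{-1/2}$,
$$|D-1-T|\le\mu\epsilon(1+E[Y^{-2}])+\frac{2\mu}{n\epsilon}\le Mn^{-1/2},$$
$$E[T^4]\le n^{-3}(\mu/\epsilon)^2E[\xi_1^2]+3n^{-2}(E[\xi_1^2])^2\le Mn^{-2}.$$
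It follows that $E[(1-D)^4\mid Y_i,Y_j]\le Mn^{-2}$, and so $E[(1-D)^2\mid Y_i,Y_j]\le Mn^{-1}$. Now $D^{-1}-1=(1-D)+(1-D)^2/D$ and $D\ge\mu\epsilon$. Hence
$$E[(D^{-1}-1)^2\mid Y_i,Y_j]\le2Mn^{-1}+2(\mu\epsilon)^{-2}Mn^{-2}\le Mn^{-1}.$$
Multiply by the nonnegative variable $n^{-2}\psi(Y_i)\psi(Y_j)$, take expectations, and sum over $i$ and $j$. $\square$

### Appendix B.2. The Bias

**Lemma A4.** *Let $b_\beta(x)=\int\{f(s)-f(x)\}k(s;\beta,x)\,ds$. Then $\beta^{-1}b_\beta\to B_f$ in $L^2(0,\infty)$ as $\beta\to0$.*

**Proof.** Let $h(t)=tf''(t)$ for $t>0$, and $h(t)=0$ otherwise. For $x,s>0$, define $\rho_x(s)$ by
$$f(s)-f(x)-f'(x)(s-x)=\int_x^s\frac{s-t}t\,h(t)\,dt=(s-x)^2\rho_x(s),$$
with $\rho_x(x)=f''(x)/2$. Then $\rho_x$ is continuous. For $t$ between $x$ and $s$ we have $|s/t-1|\le|s/x-1|$, so that
$$|\rho_x(s)|\le h^*(x)/x\qquad\text{for all }s\ne x.\tag{A2}$$
For $x\ge y_0\beta$, (1) gives
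$$\beta^{-1}b_\beta(x)=f'(x)m_1(x/\beta)+\int\rho_x(s)w_\beta(s)\,ds,\qquad w_\beta(s)=\beta^{-1}(s-x)^2k(s;\beta,x).\tag{A3}$$

*Limit.* Fix $x>0$ with $h^*(x)<\infty$, which holds almost everywhere by Lemma A2. As $\beta\to0$,
$$\int w_\beta=\beta m_2(x/\beta)\to\zeta_{2,1}x,\qquad\int_{|s-x|>\delta}w_\beta\le\delta^{-2}\beta^3m_4(x/\beta)\to0 .$$
By (A2), Lemma A1 applies with $\varphi=\rho_x$, and (A3) gives $\beta^{-1}b_\beta(x)\to B_f(x)$.

*Envelope.* For $x\ge y_0\beta$, (A1)–(A3) give $\beta^{-1}|b_\beta(x)|\le M\{|f'(x)|+h^*(x)\}$. For $x<y_0\beta\le1$, A\*.1 gives
$$\beta^{-1}|b_\beta(x)|\le\|f'\|_\infty\sup_{y\le y_0}\int|u-y|\,p(u;y)\,du\le M .$$
Thus $\beta^{-1}|b_\beta|\le M(|f'|+h^*+\chi_{[0,1]})$, which is square integrable by Lemma A2. Dominated convergence completes the proof. $\square$

### Appendix B.3. The Variance

**Lemma A5.** *Let $v_\beta(x)=\beta^{1/2}\int k^2(s;\beta,x)f_{-1}(s)\,ds$. Then $\int v_\beta(x)\,dx\to I_V$ as $\beta\to0$.*

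**Proof.** This time take $w_\beta(s)=\beta^{1/2}k^2(s;\beta,x)$. The function $y^{1/2}q(y)$ is bounded on $[0,\infty)$, since $q\le\sup p$ and $y^{1/2}q(y)\to\zeta$. So, for every $x>0$,
$$\int w_\beta=x^{-1/2}(x/\beta)^{1/2}q(x/\beta)\le Mx^{-1/2},\qquad\int w_\beta\to\zeta x^{-1/2}.\tag{A4}$$
For $x\ge y_0\beta$, the bound $k\le M/\beta$ and Markov's inequality give
$$\int_{|s-x|>\delta}w_\beta\le M\beta^{-1/2}\delta^{-4}\beta^4m_4(x/\beta)\le M\beta^{3/2}x^2\delta^{-4}.\tag{A5}$$

*Limit.* Lemma A1, with $\varphi=f_{-1}$, gives $v_\beta(x)\to\zeta x^{-3/2}f(x)$ for every $x>0$.

*Envelope.* By (2) and (A4), $v_\beta(x)\le Mx^{-1/2}$ for all $x>0$. For $x\ge1$, split the integral at $s=x/2$ and use (2), (A4) and (A5) with $\delta=x/2$:
$$v_\beta(x)\le\frac{2\|f\|_\infty}x\int w_\beta+\|f'\|_\infty\int_{s<x/2}w_\beta\le Mx^{-3/2}+Mx^{-2}.$$
Thus $v_\beta(x)\le M\min\{x^{-1/2},x^{-3/2}\}$, and dominated convergence applies. $\square$

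### Appendix B.4. Proof of the Main Result

**Proof of Theorem 1.** Put $r=\beta^2+n^{-1}\beta^{-1/2}$, and note that $n^{-1}\le\beta^{1/2}r=o(r)$. Since $Y$ has density $sf(s)/\mu$, the iid average $\bar f_\beta(x)$ has mean $f(x)+b_\beta(x)$ and variance
$$n^{-1}\big[\mu\beta^{-1/2}v_\beta(x)-\{f(x)+b_\beta(x)\}^2\big].$$
By Lemmas A4 and A5,
$$MISE[\bar f_\beta]=\|b_\beta\|_2^2+n^{-1}\beta^{-1/2}\mu\int v_\beta-n^{-1}\|f+b_\beta\|_2^2=AMISE[\beta]+o(r).$$

For a random function $Z$, let $\|Z\|=\{\int E[Z^2(x)]\,dx\}^{1/2}$, so that $\|\bar f_\beta-f\|=O(r^{1/2})$. Apply Lemma A3 with $\psi(s)=\mu s^{-1}k(s;\beta,x)$ and integrate over $x$:
$$\|\hat f_{\beta,\epsilon}-\bar f_\beta\|\le Mn^{-1/2}\|\bar f_\beta\|\le Mn^{-1/2}\big(\|f\|_2+\|\bar f_\beta-f\|\big)=o(r^{1/2}).$$
The triangle inequality gives $\|\hat f_{\beta,\epsilon}-f\|=\|\bar f_\beta-f\|+o(r^{1/2})$. Squaring yields the expansion.

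Finally, if $B_f\not\equiv0$, then $I_B>0$ because $B_f$ is continuous. Take $a=\beta^2I_B$ and $b=n^{-1}\beta^{-1/2}\mu I_V$ in the arithmetic–geometric mean inequality $a+b\ge5\{a(b/4)^4\}^{1/5}$. This is the stated lower bound, and equality holds exactly when $a=b/4$, that is, when $\beta^{5/2}=\mu I_V/(4nI_B)$. $\square$
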